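\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,geometry}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\size}{\mathsf{size}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The exact asymptotic size of bootstrap max-tests beyond the moment-dependent phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When observations possess $m$ moments, the size of the max-test with Gaussian critical values jumps to one as the dimension passes $n^{m/2-1}$. We determine what happens with bootstrap critical values. The asymptotic size is then a staircase, whose steps occur at the dimensions $n^{k(m/2-1)}$, $k=1,2,\hdots$. We give its exact height for the wild, the Gaussian multiplier and the empirical bootstrap. With Rademacher multipliers, the size doubles at every step until it reaches one.
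\end{abstract}

\section{Introduction}
Consider independent mean zero random vectors $\bm X_1,\hdots,\bm X_n$ in $\R^d$, and put
\[
\bm S_n=n^{-1/2}\sum_{i=1}^n\bm X_i,\qquad T_n=\max_{1\le j\le d}S_{nj}.
\]
Following \cite{cck13}, $T_n$ has become a standard statistic for testing and simultaneous inference in high dimensions; see \cite{cckk23} for a review. If the entries $X_{ij}$ have only $m\in(2,\infty)$ moments, its Gaussian approximation can fail once $d$ exceeds $n^{m/2-1}$ by a power of $n$ \citep[Remark 2]{zw17}. \cite{kp23} showed that the failure takes place at the critical values themselves, so that the asymptotic size of the test jumps from its nominal level $\alpha$ to one.

Later results meet the same threshold. \cite{sz26} prove that, under arbitrary dependence between coordinates, Gaussian approximation of Studentized means holds uniformly if and only if $d=o(n^{m/2-1})$. The sharp bounds of \cite{cckk26} involve $\E\|\bm X_i\|_\infty^m$, which can be of order $d$. Larger dimensions have been reached by replacing the sample mean with a robust estimator \citep{ll24,res24,kp25}.

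In applications, however, the critical value for $T_n$ usually comes from a bootstrap. The bootstrap sees the very outliers that destroy the Gaussian approximation, so the negative results do not determine its size. In fact, the distributions used by \cite{kp23} are symmetric, and under them the bootstrap with Rademacher multipliers (the sign-flip test) has level $\alpha$ in \emph{every} dimension. \cite{dz20} and \cite{deng20} analyze the bootstrap without a Gaussian approximation, but under conditions that restrict the largest entries. \cite{hill26} studies a wild bootstrap for regularly varying data with infinite variance. To our knowledge, the size of the usual bootstrap tests under $m$ moments has been unknown beyond $n^{m/2-1}$.

We determine this size for all polynomial growth rates of $d$, apart from a discrete set of exponents. If $d$ lies between $n^{k(m/2-1)}$ and $n^{(k+1)(m/2-1)}$, it is the value of an explicit $k$-dimensional optimization problem involving only $\alpha$ and the law of the bootstrap weights. This has the following implications.
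\begin{enumerate}
\item \emph{There is a sequence of phase transitions.} The asymptotic size of the sign-flip test is $\min(1,2^k\alpha)$, even if all $X_{ij}$ are i.i.d. With four moments and $\alpha=0.05$, it moves to $0.1$, $0.2$, $0.4$, $0.8$ and $1$ as $d$ passes $n$, $n^2$, $n^3$, $n^4$ and $n^5$.
\item \emph{No choice of multipliers postpones the first transition.} Every bootstrap that we consider over-rejects beyond $n^{m/2-1}$, and has asymptotic size one if $d$ grows faster than every polynomial.
\item \emph{Size control is possible in every polynomial dimension.} For small $\alpha$, each transition multiplies the size by a constant. This constant is about $1.44$ for Gaussian multipliers and $1.30$ for the empirical bootstrap. A fixed reduction of the nominal level therefore gives a valid test, which is impossible with Gaussian critical values.
\end{enumerate}

The main difficulty is the upper bound. The coordinates may be arbitrarily dependent, every observation may have very large entries, and these may determine its remaining entries. We first show that the moderate entries can nevertheless be replaced by an \emph{independent} Gaussian vector. This step builds on the Slepian--Stein interpolation of \cite{cck13}, with a logistic smoothing as in \cite{cckk26}. We then find the least favorable configuration by a leave-one-out argument, two-point rearrangement \citep{bt76} and the inequality of \cite{ehr83}. For the lower bounds we use a common factor and several large entries in one coordinate. Both devices also appear in the counterexamples to Gaussian approximation of \cite{sz26}.

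Throughout, $d=d(n)$, and the distribution of the data may change with $n$. The proofs are collected in the Appendix.

\section{The phase transitions at bootstrap critical values}
Fix $m\in(2,\infty)$ and $0<c<C^{2/m}<\infty$, and write $r=m/2-1$. Let $\mathsf P_n$ be the class of laws of independent mean zero vectors $\bm X_1,\hdots,\bm X_n$ such that
\[
\min_{1\le j\le d}\frac1n\sum_{i=1}^n\E X_{ij}^2\ge c\qquad\text{and}\qquad\max_{1\le j\le d}\frac1n\sum_{i=1}^n\E|X_{ij}|^m\le C.
\]
The bootstrap statistic is $T_n^*=\max_j n^{-1/2}\sum_iw_iX_{ij}$. The weights are independent of the data and follow one of three schemes. Each scheme comes with a random variable $\xi$, of which $\xi_1,\xi_2,\hdots$ are independent copies.
\begin{itemize}
\item[(W)] \emph{Wild bootstrap:} $w_i=\xi_i$, where $\E\xi=0$, $\E\xi^2=1$ and $\E e^{\theta|\xi|}<\infty$ for all $\theta>0$.
\item[(C)] \emph{Centered multiplier bootstrap:} $w_i=\xi_i-\bar\xi$, where $\bar\xi=n^{-1}\sum_i\xi_i$, and $\xi$ is as in (W) and has a Lebesgue density. This amounts to multiplying $\bm X_i-\bar{\bm X}$ by $\xi_i$.
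\item[(E)] \emph{Empirical bootstrap:} $(w_i+1)_{i\le n}$ is multinomial with $n$ trials and equal probabilities. Here $\xi+1$ is Poisson with mean one.
\end{itemize}
Let $\P^*$ denote probability given the data, and define
\[
\hat c_n(\alpha)=\inf\{t:\P^*(T_n^*\le t)\ge1-\alpha\},\qquad\size_n(\alpha)=\sup_{P\in\mathsf P_n}P\big(T_n>\hat c_n(\alpha)\big).
\]

To describe the limit, let $N$ be standard normal and independent of the $\xi_l$. Write $\bar\Phi(z)=1-\Phi(z)=\P(N>z)$, $z_\alpha=\bar\Phi^{-1}(\alpha)$ and $x^+=\max(x,0)$. For $\bm a\in[0,\infty)^k$, put
\[
V_{\bm a}=\sum_{l=1}^ka_l(\xi_l^+-1),
\]
and let $q_{\bm a}(\alpha)$ be the unique solution $q$ of $\P(N+V_{\bm a}>q)=\alpha$. Finally, set $s_0(\alpha)=\alpha$ and
\begin{equation}\label{eq:sk}
s_k(\alpha)=\sup_{\bm a\in[0,\infty)^k}\bar\Phi\big(q_{\bm a}(\alpha)\big).
\end{equation}
The function $s_k$ is nondecreasing, and $s_k(\alpha+)$ denotes its right limit.

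\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $k\in\{0,1,2,\hdots\}$. Suppose that, for some $\eps>0$ and all large $n$,
\begin{equation}\label{eq:rate}
n^{k(m/2-1)+\eps}\le d\le n^{(k+1)(m/2-1)-\eps}.
\end{equation}
Then, under each of (W), (C) and (E),
\[
s_k(\alpha)\le\liminf_{n\to\infty}\size_n(\alpha)\le\limsup_{n\to\infty}\size_n(\alpha)\le s_k(\alpha+).
\]
In particular, $\size_n(\alpha)\to s_k(\alpha)$ at every continuity point of $s_k$. The lower bound requires only the first inequality in \eqref{eq:rate}, and the upper bound only the second.
\end{theorem}

Formula \eqref{eq:sk} can be read as follows. Under \eqref{eq:rate}, a coordinate can contain $k$ outliers of order $\sqrt n$, but not $k+1$. The statistic selects a coordinate in which $k$ outliers $\sqrt na_l$ coincide, and gains $\sum_la_l$. The bootstrap maximum can avoid the outliers that receive a negative weight by moving to another coordinate, and gains $\sum_la_l\xi_l^+$. Since $\E\xi^+\le1/2$, the bootstrap recovers on average at most half of the gain.

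The next proposition describes $s_k$. For $k\ge1$, let $\kappa_k=\inf_{\bm a\ne\bm0}\P(V_{\bm a}>0)$, and note that $\kappa_k\ge\P(\xi>1)^k$.

\begin{proposition}\label{prop:sk}
Let $\alpha\in(0,1)$ and $k\ge1$.
\begin{enumerate}
\item[(i)] $\alpha<s_1(\alpha)\le s_2(\alpha)\le\cdots$, and $s_k(\alpha)=1$ for all large $k$.
\item[(ii)] If $\xi$ is Rademacher, then $s_k(\alpha)=\min(1,2^k\alpha)$.
\item[(iii)] On $(0,\kappa_k)$, the function $s_k$ is continuous and smaller than one. If $\xi$ is Gaussian, then $s_k=1$ on $(\kappa_k,1)$, and $s_k(\alpha)\le\bar\Phi(\sqrt{z_\alpha^2-k})$ whenever $z_\alpha>\sqrt k$.
\item[(iv)] If $\P(\xi>1)>0$, then
\[
\lim_{\alpha\downarrow0}\frac{s_k(\alpha)}{\alpha}=\rho^k,\qquad\text{where }\rho=\sup_{\theta\ge0}\frac{e^\theta}{\E e^{\theta\xi^+}}\in(1,\infty).
\]
\end{enumerate}
\end{proposition}

Under (E) one finds $\rho=4e/(1+e^2)\approx1.30$. For Gaussian multipliers, $s_k$ has at most one discontinuity, and numerical evaluation gives $\rho\approx1.44$, $s_1(0.05)\approx0.085$ and $s_4(0.05)=1$.

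In the least favorable laws behind Theorem~\ref{thm:main}, all but $k$ observations have the same distribution. The staircase is also present in the i.i.d.\ model. Let $\size_n^{\rm iid}(\alpha)$ be the size over the i.i.d.\ members of $\mathsf P_n$, and let $\one_l=(1,\hdots,1)\in\R^l$, with $q_{t\one_0}(\alpha)=z_\alpha$.

\begin{theorem}\label{thm:iid}
Let $\alpha\in(0,1)$ and $k\ge1$.
\begin{enumerate}
\item[(i)] Under \eqref{eq:rate} and (W) with Rademacher multipliers,
\[
\lim_{n\to\infty}\size_n^{\rm iid}(\alpha)=\min(1,2^k\alpha).
\]
This remains true if the $X_{ij}$ are required to be i.i.d.\ across both $i$ and $j$.
\item[(ii)] Under the first inequality in \eqref{eq:rate} and each of (W), (C) and (E),
\[
\liminf_{n\to\infty}\size_n^{\rm iid}(\alpha)\ge\underline s_k(\alpha):=\sup_{\lambda,t>0}\sum_{l=0}^ke^{-\lambda}\frac{\lambda^l}{l!}\bar\Phi\big(q_{t\one_l}(\alpha)\big).
\]
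Here $\underline s_k(\alpha)>\alpha$, and $\underline s_k(\alpha)\to1$ as $k\to\infty$. If $\P(\xi>1)>0$, then $\liminf_{\alpha\downarrow0}\underline s_k(\alpha)/\alpha\ge\rho^k/(e\sqrt k)$.
\end{enumerate}
\end{theorem}

\section{Consequences for testing with bootstrap critical values}
Suppose that the $\bm X_i$ have a common unknown mean $\bm\mu$, and that $H_0:\bm\mu=\bm0$ is tested against the alternative that some $\mu_j$ is positive. Let $d\le n^{(k+1)r-\eps}$. By Theorem~\ref{thm:main}, any nominal level $\alpha'$ with $s_k(\alpha'+)\le\alpha$ gives a test of asymptotic level $\alpha$. For Rademacher multipliers one can take $\alpha'=2^{-k}\alpha$, and under \eqref{eq:rate} no larger value works. For Gaussian multipliers and $\alpha<1/2$, it suffices to take $\alpha'=\bar\Phi(\sqrt{z_\alpha^2+k})$. If $\log d/\log n\to\infty$, then Theorem~\ref{thm:iid}(ii) shows that the asymptotic size is one at every fixed nominal level.

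Applied to $(\bm X_i,-\bm X_i)$, the upper bound in Theorem~\ref{thm:main} also covers the two-sided statistic $\|\bm S_n\|_\infty$. For the sign-flip test, the exact two-sided size is as follows.

\begin{theorem}\label{thm:two}
Let $\alpha\in(0,1)$ and $k\ge0$, and assume \eqref{eq:rate}. Consider the test that rejects if $\|\bm S_n\|_\infty$ exceeds the conditional $(1-\alpha)$-quantile of $\|n^{-1/2}\sum_i\xi_i\bm X_i\|_\infty$, with Rademacher $\xi_i$. Its size over $\mathsf P_n$ converges to
\[
\min(1,\alpha/\vartheta_k),\qquad\text{where }\vartheta_k=1-(1-2^{-k})^2.
\]
\end{theorem}

The successive inflation factors are thus $1$, $4/3$, $16/7$, $64/15,\hdots$.

All of these distortions come from resampling the large entries. If those entries are held fixed, the transitions disappear, although the statistic $T_n$ is unchanged. For Rademacher $\xi_i$ and $\tau>0$, let $\hat c_n^\circ(\alpha)$ be the conditional $(1-\alpha)$-quantile of
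\[
T_n^\circ=\max_{1\le j\le d}n^{-1/2}\sum_{i=1}^nX_{ij}\Big(\xi_i\one\{|X_{ij}|\le n^{1/2-\tau}\}+\one\{|X_{ij}|>n^{1/2-\tau}\}\Big).
\]

\begin{theorem}\label{thm:fix}
Let $\alpha\in(0,1)$, $0<\tau\le1/2-1/m$ and $\log d=o(n^{2\tau/9})$. Then
\[
\sup_{P\in\mathsf P_n}\big|P\big(T_n>\hat c_n^\circ(\alpha)\big)-\alpha\big|\to0.
\]
\end{theorem}

This result concerns size only, and we have not optimized its exponent.

\begin{remark}
We do not determine the size at the boundary rates $d=n^{kr+o(1)}$, or for Studentized statistics. For i.i.d.\ data and weights other than Rademacher, we obtain the bounds $\underline s_k(\alpha)$ and $s_k(\alpha+)$, but not the exact limit.
\end{remark}

\section{Appendix}
We write $\max(\bm x)=\max_jx_j$, and take positive parts of vectors coordinatewise. Put $L=\log(dn)$, and let $K$ denote constants that do not depend on $n$. The bootstrap $p$-value $\hat p=\P^*(T_n^*\ge T_n)$ satisfies
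\begin{equation}\label{eq:pval}
\{\hat p<\alpha\}\subseteq\{T_n>\hat c_n(\alpha)\}\subseteq\{\hat p\le\alpha\},
\end{equation}
and the same holds for the tests in Theorems~\ref{thm:two} and~\ref{thm:fix}.

We use two Gaussian inequalities. The first is Nazarov's inequality \citep[Theorem 1]{cck17}. If $\bm Z$ is a centered Gaussian vector in $\R^d$ with all variances at least $\sigma^2>0$, then for all $\bm x\in\R^d$, $t\in\R$ and $s>0$,
\begin{equation}\label{eq:naz}
\P\big(t<\max(\bm Z+\bm x)\le t+s\big)\le s(\sqrt{2\log d}+2)/\sigma.
\end{equation}
The second is due to \cite{ehr83}. For the standard Gaussian measure $\gamma$, nonempty closed convex sets $A,B$, and $\theta\in(0,1)$,
\begin{equation}\label{eq:ehr}
\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\Phi^{-1}(\gamma(A))+(1-\theta)\Phi^{-1}(\gamma(B)).
\end{equation}

\subsection{The distributions used for the lower bounds}\label{sec:dist}
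Let $e_1,\hdots,e_n$ be independent Rademacher variables. For $k=0$, take $X_{ij}=\sqrt ce_i$ for all $j$. By the central limit theorem, the one-sided and two-sided tests then reject with probability tending to $\alpha$.

Now let $k\ge1$, $d\ge n^{kr+\eps}$ and $M=\lfloor(d/2)^{1/k}\rfloor$, so that $M/n^r\to\infty$. Let the $Q_i$ be uniform on $\{1,\hdots,M\}$. Let the $H_i$ be uniformly bounded ``heights'' with $\sum_i\P(H_i\ne0)=O(1)$. All these variables are independent. Index coordinates by the $k$-element subsets $B$ of $\{1,\hdots,M\}$, and put
\begin{equation}\label{eq:constr}
X_{iB}=\sqrt c\Big(e_i+\sqrt nH_i\big(\one\{Q_i\in B\}-k/M\big)\Big).
\end{equation}
There are at most $d/2$ such coordinates, and we repeat coordinates to reach dimension $d$. The entries have mean zero and variance at least $c$. The $m$th absolute moment of the second summand, averaged over $i$, is $O(n^r/M)=o(1)$. Since $c^{m/2}<C$, Minkowski's inequality shows that the law eventually belongs to $\mathsf P_n$. The tests are scale invariant, so we now drop the factor $\sqrt c$.

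Condition on the heights, and suppose that the nonzero ones form a fixed vector $\bm a\in(0,\infty)^l$ with $l\le k$. Let $I=\{i:H_i\ne0\}$. With probability tending to one, the $Q_i$, $i\in I$, are distinct. If also $M\ge2k$, then every subset of $I$ equals $\{i\in I:Q_i\in B\}$ for some $B$. Hence
\[
T_n=N_n+\sum_{i\in I}H_i+O(M^{-1}),\qquad T_n^*=N_n^*+\sum_{i\in I}H_iw_i^++O\Big(M^{-1}\sum_{i\in I}|w_i|\Big),
\]
where $N_n=n^{-1/2}\sum_ie_i$ and $N_n^*=n^{-1/2}\sum_iw_ie_i$.

Along any sequence of data with $N_n$ bounded, the conditional law of $(N_n^*,(w_i)_{i\in I})$ converges to that of $(N,\xi_1,\hdots,\xi_l)$. Under (W) and (C), this follows from the central limit theorem for the sum over $i\notin I$, since $\bar\xi$ and $\bar\xi N_n$ vanish. Under (E), the counts in $I$ converge to independent Poisson variables. Given these counts, the remaining draws are i.i.d., and the central limit theorem applies to them.

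The limiting bootstrap cdf is continuous and strictly increasing. Therefore $\hat c_n(\alpha)\to q_{\bm a}(\alpha)+\|\bm a\|_1$ in probability, and, given the heights,
\begin{equation}\label{eq:lower}
\P\big(T_n>\hat c_n(\alpha)\big)\to\bar\Phi\big(q_{\bm a}(\alpha)\big).
\end{equation}

\subsection{Separating moderate from large entries}
For $\beta>0$ and $\bm x\in\R^D$, let $\pi_j(\bm x)=e^{\beta x_j}/\sum_le^{\beta x_l}$. Given a probability measure $\nu$ on $\R^D$, let $\bar\pi_j(\bm x)=\int\pi_j(\bm x+\bm z)\nu(d\bm z)$. For a set $B$ of coordinates, let $\pi_B$ and $\bar\pi_B$ denote the sums over $j\in B$. In the next lemma, $\bm A_i$ may be arbitrarily large and may depend arbitrarily on $\bm Y_i$.

\begin{lemma}\label{lem:smooth}
Let $(\bm Y_i,\bm A_i)$, $i\le n$, be independent pairs of random vectors in $\R^D$, with $\E\bm Y_i=\bm0$ and $\|\bm Y_i\|_\infty\le b\le1/\beta$. Let $\bm Z\sim\mathsf N_D(\bm0,\bm\Sigma)$ be independent of them. Put $\bm Y=\sum_i\bm Y_i$, $\bm A=\sum_i\bm A_i$, and
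\[
\lambda=\max_j\sum_i\P(A_{ij}\ne0),\quad\omega=\max_j\sum_i\E Y_{ij}^2,\quad\Delta=\max_{j,l}\Big|\Sigma_{jl}-\sum_i\E Y_{ij}Y_{il}\Big|.
\]
If $\Psi=\psi\circ\bar\pi_B$ with $\psi\in C^3[0,1]$, then, with $K$ depending only on $\psi$,
\[
|\E\Psi(\bm Y+\bm A)-\E\Psi(\bm Z+\bm A)|\le K\big(\beta b(\lambda+\log D)+\beta^3b\omega+\beta^2\Delta\big).
\]
\end{lemma}

\begin{proof}
\emph{Derivatives.} Write $\langle f\rangle=\sum_j\pi_j(\bm x)f_j$. Its derivative in direction $u$ is $\beta(\langle fu\rangle-\langle f\rangle\langle u\rangle)$, where products of vectors are coordinatewise. Thus, for $s\le3$, the derivative of $\pi_B$ in directions $u_1,\hdots,u_s$ is $\beta^s$ times a sum of boundedly many signed products of such averages. In each product, the indicator of $B$ and each of $u_1,\hdots,u_s$ occur exactly once. Integrating over $\nu$, and using the chain rule and the Cauchy--Schwarz inequality, gives
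\begin{equation}\label{eq:der}
\sum_{j,l}|\partial_j\partial_l\Psi|\le K\beta^2,\qquad|\nabla^3\Psi(\bm x)[u,u,\tilde u]|\le K\beta^3\|\tilde u\|_\infty\sum_j\bar\pi_j(\bm x)u_j^2.
\end{equation}
Suppose that $\bm x$ and $\tilde{\bm x}$ agree outside a set $I$. Then $\pi(\bm x)$ and $\pi(\tilde{\bm x})$ are proportional outside $I$, so $\|\pi(\bm x)-\pi(\tilde{\bm x})\|_1\le2(\pi_I(\bm x)+\pi_I(\tilde{\bm x}))$. The formula for the first derivative then yields
\begin{equation}\label{eq:loc}
|(\nabla\Psi(\bm x)-\nabla\Psi(\tilde{\bm x}))\cdot u|\le K\beta\|u\|_\infty\big(\bar\pi_I(\bm x)+\bar\pi_I(\tilde{\bm x})\big).
\end{equation}
Directly from the definition, we also have
\begin{equation}\label{eq:stab}
\bar\pi_j(\bm x+u)\le e^{2\beta\|u\|_\infty}\bar\pi_j(\bm x).
\end{equation}

\emph{Interpolation.} For $t\in(0,1)$, let $\bm W=\sqrt t\bm Y+\sqrt{1-t}\bm Z+\bm A$. Gaussian integration by parts gives
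\begin{equation}\label{eq:path}
2\frac d{dt}\E\Psi(\bm W)=t^{-1/2}\sum_i\E[\nabla\Psi(\bm W)\cdot\bm Y_i]-\sum_{j,l}\Sigma_{jl}\E\partial_j\partial_l\Psi(\bm W).
\end{equation}
Take independent copies $(\tilde{\bm Y}_i,\tilde{\bm A}_i)$ of the pairs. Put $\bm W_i=\bm W-\bm A_i+\tilde{\bm A}_i$, and let $I_i$ be the union of the supports of $\bm A_i$ and $\tilde{\bm A}_i$. Exchanging the $i$th pair with its copy shows that $(\bm W_i+\sqrt t(\tilde{\bm Y}_i-\bm Y_i),I_i)$ has the law of $(\bm W,I_i)$. By \eqref{eq:loc} and \eqref{eq:stab},
\[
\sum_i\big|\E[(\nabla\Psi(\bm W)-\nabla\Psi(\bm W_i))\cdot\bm Y_i]\big|\le K\beta b\,\E\sum_j\bar\pi_j(\bm W)\,\#\{i:j\in I_i\}.
\]
The last expectation is at most $2\E\max_j\ell_j$, where $\ell_j=\#\{i:A_{ij}\ne0\}$, and
\begin{equation}\label{eq:count}
\E\max_j\ell_j\le\log\sum_j\E e^{\ell_j}\le\log D+2\lambda.
\end{equation}

Next, $\bm W_i^\circ=\bm W_i-\sqrt t\bm Y_i$ is independent of $\bm Y_i$ and has the law of $\bm W-\sqrt t\bm Y_i$. A Taylor expansion around $\bm W_i^\circ$ and $\E\bm Y_i=\bm0$ give the first equality below, and the mean value theorem gives the second:
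\begin{align*}
t^{-1/2}\E[\nabla\Psi(\bm W_i)\cdot\bm Y_i]&=\E\nabla^2\Psi(\bm W-\sqrt t\bm Y_i)[\tilde{\bm Y}_i,\tilde{\bm Y}_i]+\epsilon_i\\
&=\E\nabla^2\Psi(\bm W)[\tilde{\bm Y}_i,\tilde{\bm Y}_i]+\epsilon_i+\epsilon_i'.
\end{align*}
By \eqref{eq:der}, \eqref{eq:stab} and independence,
\[
|\epsilon_i|+|\epsilon_i'|\le K\beta^3b\sum_j\E\bar\pi_j(\bm W)\,\E Y_{ij}^2.
\]
These errors sum to at most $K\beta^3b\omega$. The leading terms, summed over $i$, cancel the last term of \eqref{eq:path} up to $K\beta^2\Delta$. Since $t^{-1/2}$ is integrable, integration over $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:sep}
Consider a sequence of arrays as in Lemma~\ref{lem:smooth}, in dimension $d$. Suppose that $\lambda$ and $\omega$ are bounded, that $\min_j\Sigma_{jj}$ is bounded away from zero, and that $bL^{9/2}+\Delta L^3\to0$. Let $G(t,\bm x)=\P(\max(\bm Z+\bm x)>t)$.
\begin{enumerate}
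\item[(a)] Uniformly in $\bm x\in\R^d$ and $t\in\R$,
\[
\P(\max(\bm x+\bm Y+\bm A)>t)-\P(\max(\bm x+\bm Z+\bm A)>t)\to0.
\]
\item[(b)] $G(\max(\bm Y+\bm A),\bm A)$ converges in distribution to the uniform law on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta$ such that $\beta/L^{3/2}\to\infty$ and $\beta^3b+\beta^2\Delta\to0$. The bound in Lemma~\ref{lem:smooth} then tends to zero for $D\le2d$. Consider a vector $(\bm x,\tilde{\bm x})$ made of two blocks of length at most $d$. The mass that $\pi$ gives to the second block is within $1/n$ of $\one\{\max(\tilde{\bm x})>\max(\bm x)\}$, unless the two maxima are less than $L/\beta$ apart. By \eqref{eq:naz}, a shifted Gaussian maximum falls into a given interval of length $O(L/\beta)$ with probability $o(1)$, uniformly in the shift and the interval.

For (a), append a zero coordinate to all random vectors. Let $B=\{1,\hdots,d\}$, let $\psi$ be the identity, and let $\nu$ be the point mass at $(\bm x,t\pm L/\beta)$. Up to $1/n$, the two resulting functions $\Psi$ bound the relevant indicator from above and below. Their Gaussian expectations differ by $o(1)$, so Lemma~\ref{lem:smooth} gives the claim.

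For (b), apply Lemma~\ref{lem:smooth} in dimension $2d$ to the pairs $((\bm Y_i,\bm0),(\bm A_i,\bm A_i))$ and the Gaussian vector $(\bm Z,\bm0)$. Let $B$ be the second block, and let $\nu$ be the law of $(\bm0,\bm Z)$. Then, uniformly in $\bm x,\bm y\in\R^d$,
\[
\bar\pi_B(\bm y+\bm x,\bm x)=G(\max(\bm y+\bm x),\bm x)+o(1).
\]
Hence, for every $\psi\in C^3[0,1]$,
\[
\E\psi\big(G(\max(\bm Y+\bm A),\bm A)\big)-\E\psi\big(G(\max(\bm Z+\bm A),\bm A)\big)\to0.
\]
Since $G(\cdot,\bm x)$ is continuous, $G(\max(\bm Z+\bm A),\bm A)$ is exactly uniform given $\bm A$.
\end{proof}

We apply these lemmas to the following decomposition, along an arbitrary sequence of laws in $\mathsf P_n$. Let $0<\tau\le r/m=1/2-1/m$ and $\delta=n^{-\tau}$, and suppose that $\delta L^{9/2}\to0$. Put
\[
x_{ij}=X_{ij}/\sqrt n,\qquad J_{ij}=x_{ij}\one\{|x_{ij}|>\delta\},\qquad y_{ij}=x_{ij}-J_{ij}+\E J_{ij}.
\]
Then $\E y_{ij}=0$ and $|y_{ij}|\le2\delta$. With $p_{ij}=\P(J_{ij}\ne0)$ and $p=Cn^{-r}\delta^{-m}\le C$, the moment bound gives
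\begin{equation}\label{eq:trunc}
\sum_ip_{ij}\le p,\qquad\sum_i\E|J_{ij}|\le p\delta,\qquad\sum_i\E J_{ij}^2\le p\delta^2.
\end{equation}
The diagonal entries of $\bm\Sigma=\sum_i\E\bm y_i\bm y_i'$ therefore eventually lie in $[c/2,C^{2/m}]$. In the proofs of the theorems, $\bm Z\sim\mathsf N_d(\bm0,\bm\Sigma)$ is independent of the data and the weights, and $G$ refers to this $\bm Z$. By Bernstein's inequality and a union bound,
\begin{equation}\label{eq:good}
\Big\|\sum_i\bm y_i\Big\|_\infty\le L\qquad\text{and}\qquad\max_{j,l}\Big|\sum_iy_{ij}y_{il}-\Sigma_{jl}\Big|\le\delta L
\end{equation}
hold outside an event of probability at most $4d^2e^{-L^2/K}\to0$.

\subsection{The least favorable configuration}

\begin{lemma}\label{lem:sort}
Let $\bm\zeta$ be an exchangeable random vector in $\R^n$. For $j\le d$, let $z_j\in\R$ and $\bm g_j\in\R^n$, and let $\bm g_j^\downarrow$ be the decreasing rearrangement of $\bm g_j$. Then, for every $t$,
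\[
\P\Big(\max_j(z_j+\bm g_j\cdot\bm\zeta)>t\Big)\ge\P\Big(\max_j(z_j+\bm g_j^\downarrow\cdot\bm\zeta)>t\Big).
\]
\end{lemma}

\begin{proof}
Fix $i<l$. Let $f(\bm\zeta)=\max_j(z_j+\bm g_j\cdot\bm\zeta)$. Define $\tilde f$ in the same way, after putting entries $i$ and $l$ of every $\bm g_j$ into decreasing order. Let $\bm\zeta'$ be $\bm\zeta$ with entries $i$ and $l$ exchanged.

Suppose that $\zeta_i\ge\zeta_l$. For every $j$, the reordered linear form takes the larger of the values $\bm g_j\cdot\bm\zeta$ and $\bm g_j\cdot\bm\zeta'$ at $\bm\zeta$, and the smaller at $\bm\zeta'$. Hence $\tilde f(\bm\zeta)=\max\{f(\bm\zeta),f(\bm\zeta')\}$ and $\tilde f(\bm\zeta')\le\min\{f(\bm\zeta),f(\bm\zeta')\}$. It follows that
\[
\one\{\tilde f(\bm\zeta)>t\}+\one\{\tilde f(\bm\zeta')>t\}\le\one\{f(\bm\zeta)>t\}+\one\{f(\bm\zeta')>t\}.
\]
By symmetry this also holds if $\zeta_i<\zeta_l$. Exchangeability gives $\P(\tilde f(\bm\zeta)>t)\le\P(f(\bm\zeta)>t)$. Running through the pairs $(i,l)$ in lexicographic order sorts all the $\bm g_j$ simultaneously.
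\end{proof}

\begin{lemma}\label{lem:ehr}
Let $\bm Z$ be a centered Gaussian vector with positive variances, independent of $\bm\xi=(\xi_1,\hdots,\xi_k)$. Let $\bm g_1,\hdots,\bm g_d\in[0,\infty)^k$, and suppose that $u=\P(\max_j(Z_j+\bm g_j\cdot\one_k)>t)\in(0,1)$. Then there is an $\bm a\in[0,\infty)^k$ such that
\[
\P\Big(\max_j(Z_j+\bm g_j\cdot\bm\xi^+)>t\Big)\ge\P(N+V_{\bm a}>z_u).
\]
\end{lemma}

\begin{proof}
Let $\bm\Sigma$ be the covariance matrix of $\bm Z$. For $\bm x\in\R^k$, put
\[
A_{\bm x}=\{\bm z:(\bm\Sigma^{1/2}\bm z)_j+\bm g_j\cdot\bm x\le t\text{ for all }j\},\qquad h(\bm x)=\Phi^{-1}(\gamma(A_{\bm x}))\in[-\infty,\infty).
\]
We have $\theta A_{\bm x}+(1-\theta)A_{\tilde{\bm x}}\subseteq A_{\theta\bm x+(1-\theta)\tilde{\bm x}}$, so $h$ is concave by \eqref{eq:ehr}. It is nonincreasing in each coordinate, and $h(\one_k)=z_u$. By \eqref{eq:naz}, it is finite near $\one_k$. It therefore has a supergradient $-\bm a$ at $\one_k$, with $\bm a\in[0,\infty)^k$. Thus $h(\bm\xi^+)\le z_u-V_{\bm a}$. The probability on the left of the claim equals $\E\bar\Phi(h(\bm\xi^+))$, which is at least $\E\bar\Phi(z_u-V_{\bm a})$.
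\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For the lower bound, use \eqref{eq:lower} with the deterministic heights $H_i=a_i$ for $i\le k$ and $H_i=0$ for $i>k$. Then take the supremum over $\bm a$.

For the upper bound, we may assume $\eps\le r$. Fix a sequence of laws in $\mathsf P_n$, and use the above decomposition with $\tau=\eps/((k+2)m)$. Then $L=O(\log n)$, while $\delta$ and $p$ decay polynomially. The probability that some coordinate $j$ has more than $k$ nonzero $J_{ij}$ is at most
\[
dp^{k+1}\le Kn^{-\eps/(k+2)}\to0.
\]
Let $\mathcal E_n$ be the event that there is no such coordinate and that \eqref{eq:good} holds. Then $\P(\mathcal E_n)\to1$.

\medskip\noindent\emph{Step 1: The statistic.} Put
\[
T^+=\max\Big(\sum_i\bm y_i+\sum_i\bm J_i^+\Big),\qquad U=G\Big(T^+,\sum_i\bm J_i^+\Big).
\]
By \eqref{eq:trunc}, $T_n\le T^++p\delta$. By Lemma~\ref{lem:sep}(b), $U$ is asymptotically uniform.

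\medskip\noindent\emph{Step 2: The bootstrap.} Under (C), let $v_i=\xi_i$ and $\eta=n^{-1/4}$. Under (W) and (E), let $v_i=w_i$ and $\eta=0$. Put $R_{ij}=v_iJ_{ij}-\eta|J_{ij}|$. We claim that, uniformly over $t$ and over data in $\mathcal E_n$,
\begin{equation}\label{eq:boot}
\P^*(T_n^*>t)\ge\P^*\Big(\max\Big(\bm Z+\sum_i\bm R_i\Big)>t\Big)-o(1).
\end{equation}
In each scheme, $\max_i|v_i|\le L$ with probability tending to one. Under (C), also $|\bar\xi|\le\eta$ with probability tending to one. On these events $w_iJ_{ij}\ge R_{ij}$, so \eqref{eq:trunc} and \eqref{eq:good} give
\[
T_n^*\ge\max\Big(\sum_iv_i\bm y_i+\sum_i\bm R_i\Big)-K(\delta+\eta)L.
\]

Under (W) and (C), replace $\xi_i$ in the first sum by
\[
\xi_i^\circ=\xi_i\one\{|\xi_i|\le L\}-\E[\xi\one\{|\xi|\le L\}].
\]
The centering constant is $O(n^{-2})$, and the variance of $\xi_i^\circ$ is $1+O(n^{-2})$. Apply Lemma~\ref{lem:sep}(a), conditionally on the data, to the pairs $(\xi_i^\circ\bm y_i,\bm R_i)$. Here $\lambda\le k$, $\omega=O(1)$, and $b$ and $\Delta$ are $O(\delta L)$.

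Under (E), let $i_1,\hdots,i_n$ be the resampled indices, and let $\bar{\bm y}=n^{-1}\sum_i\bm y_i$. Then
\[
\sum_iv_i\bm y_i=\sum_l(\bm y_{i_l}-\bar{\bm y}),\qquad\sum_i\bm R_i=\sum_l\bm J_{i_l}-\sum_i\bm J_i.
\]
Apply Lemma~\ref{lem:sep}(a) to the conditionally independent pairs $(\bm y_{i_l}-\bar{\bm y},\bm J_{i_l})$, with $\bm x=-\sum_i\bm J_i$. Here $\lambda\le k$, $\omega=O(1)$, $b=4\delta$ and $\Delta\le\delta L+L^2/n$.

In both cases \eqref{eq:naz} absorbs the polynomially small shifts. This proves \eqref{eq:boot}.

\medskip\noindent\emph{Step 3: Negative contributions can be dropped.} Under the joint law of the data, the weights and $\bm Z$, we show that
\begin{equation}\label{eq:drop}
\P\Big(\max\Big(\bm Z+\sum_i\bm R_i\Big)\ne\max\Big(\bm Z+\sum_i\bm R_i^+\Big)\Big)\to0.
\end{equation}
Let $\hat\jmath$ be the smallest index at which $\bm Z+\sum_l\bm R_l^+$ is maximal. Define $\hat\jmath(i)$ in the same way with the $i$th summand omitted, so that $\hat\jmath(i)$ is independent of $\bm X_i$. If $R_{i\hat\jmath}\le0$, omitting the $i$th summand leaves coordinate $\hat\jmath$ unchanged and increases no other coordinate. Hence $\hat\jmath(i)=\hat\jmath$ in that case.

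On the event in \eqref{eq:drop}, we have $R_{i\hat\jmath}<0$ for some $i$, and therefore $J_{i\hat\jmath(i)}\ne0$. So the probability in \eqref{eq:drop} is at most $\E\sum_ip_{i\hat\jmath(i)}$. The indices with $J_{i\hat\jmath}=0$ have $\hat\jmath(i)=\hat\jmath$, and together contribute at most $p$ to this sum. Each other index contributes at most $p$. By \eqref{eq:count},
\[
\E\sum_ip_{i\hat\jmath(i)}\le p(1+\log d+2p)\to0.
\]
This proves \eqref{eq:drop}. By Markov's inequality, the corresponding probability given the data is $o_P(1)$. Together with Steps 1 and 2 and \eqref{eq:naz}, this gives
\begin{equation}\label{eq:key}
\hat p\ge\P^*\Big(\max\Big(\bm Z+\sum_i\bm R_i^+\Big)>T^+\Big)-o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: Reduction to $k$ weights and one Gaussian variable.} Note that $R_{ij}^+\ge J_{ij}^+(v_i-\eta)^+$. Given the data and $\bm Z$, apply Lemma~\ref{lem:sort} with $\zeta_i=(v_i-\eta)^+$ and the vectors $(J_{ij}^+)_{i\le n}$. On $\mathcal E_n$, their decreasing rearrangements vanish beyond the first $k$ entries. Let $\bm g_j\in[0,\infty)^k$ consist of these entries, so that $\bm g_j\cdot\one_k=\sum_iJ_{ij}^+$.

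The law of $(v_l-\eta)_{l\le k}$ converges in total variation to that of $\bm\xi=(\xi_1,\hdots,\xi_k)$. This is trivial under (W). It follows from the continuity of translations in $L^1$ under (C), and from the Poisson limit of the multinomial law under (E). Hence
\[
\hat p\ge\P^*\Big(\max_j(Z_j+\bm g_j\cdot\bm\xi^+)>T^+\Big)-o_P(1).
\]
Since $U\in(0,1)$ with probability tending to one, Lemma~\ref{lem:ehr} yields
\[
\hat p\ge\inf_{\bm a\in[0,\infty)^k}\P^*(N+V_{\bm a}>z_U)-o_P(1).
\]

Fix $\alpha'\in(\alpha,1)$. By \eqref{eq:pval}, outside an event of vanishing probability, rejection implies that $\P^*(N+V_{\bm a}>z_U)\le\alpha'$ for some $\bm a$. This means that $z_U\ge q_{\bm a}(\alpha')$, and so $U\le s_k(\alpha')$. By Step 1, the limit superior of the rejection probability is at most $s_k(\alpha')$. The sequence of laws was arbitrary, so letting $\alpha'\downarrow\alpha$ completes the proof.\qed

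\subsection{Proof of Proposition~\ref{prop:sk}}
(i) Monotonicity in $k$ follows by appending a zero to $\bm a$. The function $a\mapsto\E\bar\Phi(z_\alpha-a(\xi^+-1))$ equals $\alpha$ at zero. Its derivative there is $\Phi'(z_\alpha)(\E\xi^+-1)$, which is negative because $\E\xi^+=\E|\xi|/2\le1/2$. Thus $q_a(\alpha)<z_\alpha$ for small $a>0$.

Next, $\limsup_{t\to\infty}\P(N+tV_{\bm a}>z)\le\P(V_{\bm a}\ge0)$ for every $z$. Therefore
\begin{equation}\label{eq:one}
\P(V_{\bm a}\ge0)<\alpha\quad\Longrightarrow\quad\lim_{t\to\infty}\bar\Phi(q_{t\bm a}(\alpha))=1.
\end{equation}
By the law of large numbers, this applies to $\bm a=\one_k$ for all large $k$.

(ii) With probability $2^{-k}$ all $\xi_l$ equal one, and then $V_{\bm a}=0$. Hence $\alpha\ge2^{-k}\bar\Phi(q_{\bm a}(\alpha))$. Conversely, if $0<u<\min(1,2^k\alpha)$, then $\P(N+V_{t\one_k}>z_u)\to2^{-k}u<\alpha$ as $t\to\infty$. So $s_k(\alpha)\ge u$.

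(iii) Let $0<\alpha_1<\alpha_2<\kappa_k$. Suppose that $\|\bm a\|_2\to\infty$ and $\bm a/\|\bm a\|_2\to\bm a_0$. By Fatou's lemma,
\[
\liminf\P(N+V_{\bm a}>z_{\alpha_1})\ge\P(V_{\bm a_0}>0)>\alpha_2.
\]
Thus, for $\bm a$ outside a compact set, $q_{\bm a}(\alpha)>z_{\alpha_1}\ge q_{\bm0}(\alpha)$ for all $\alpha\in[\alpha_1,\alpha_2]$. On this interval, the supremum in \eqref{eq:sk} can be restricted to that compact set. As $q_{\bm a}(\alpha)$ is jointly continuous, $s_k$ is continuous and smaller than one there.

If $\xi$ is Gaussian, then $\P(V_{\bm a}=0)=0$ for $\bm a\ne\bm0$, so \eqref{eq:one} gives $s_k=1$ on $(\kappa_k,1)$. Moreover, for $z_\alpha>\sqrt k$, the bound $\xi^+\ge\xi$ and the Cauchy--Schwarz inequality give
\[
q_{\bm a}(\alpha)\ge z_\alpha\sqrt{1+\|\bm a\|_2^2}-\sqrt k\|\bm a\|_2\ge\sqrt{z_\alpha^2-k}.
\]

(iv) Let $\Lambda(\theta)=\E e^{\theta(\xi^+-1)}$. Then $\Lambda(0)=1$, $\Lambda'(0)<0$ and $\Lambda(\theta)\ge\P(\xi>1)$ for $\theta\ge0$. So $1<\rho<\infty$. Put $F(z,v)=\bar\Phi(z-v/z)/\bar\Phi(z)$. The normal hazard rate is increasing, and lies in $[z,z+1/z]$ at $z>0$. Hence $F(z,v)\to e^v$ locally uniformly in $v$ as $z\to\infty$, and $F(z,v)\le e^{2v^+}$ for $z\ge1$. For fixed $b>0$, small $\alpha$ and $z=z_{b\alpha}$,
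\begin{equation}\label{eq:tilt}
\bar\Phi(q_{\bm a}(\alpha))\ge b\alpha\iff\P(N+V_{\bm a}>z)\le\alpha\iff b\,\E F(z,V_{z\bm a})\le1.
\end{equation}

If $b<\rho^k$, choose $\theta>0$ with $b\Lambda(\theta)^k<1$, and let $\bm a=(\theta/z)\one_k$. By dominated convergence, the conditions in \eqref{eq:tilt} hold for small $\alpha$. This proves the lower bound, using only vectors with equal entries.

Conversely, suppose that these conditions hold along a sequence $\alpha\downarrow0$, with $\bm a$ depending on $\alpha$. Then $z\bm a$ stays bounded, by Fatou's lemma on the event that all $\xi_l>1$. Along a subsequence, $z\bm a\to(\theta_1,\hdots,\theta_k)$, and so $1\ge b\prod_l\Lambda(\theta_l)\ge b\rho^{-k}$.\qed

\subsection{Proof of Theorem~\ref{thm:iid}}
(i) The upper bound follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:sk}(ii). For the lower bound, fix $\lambda>0$ and let $p_0=(k!\lambda/d)^{1/k}$. Let $H_{ij}$ be zero with probability $1-p_0/n$, and otherwise uniform on $[\log n,(1+1/k)\log n]$. Let the $e_{ij}$ be Rademacher, with all variables independent, and put
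\[
X_{ij}=\sqrt c\big(e_{ij}+\sqrt n(H_{ij}-\E H_{ij})\big).
\]
The $m$th absolute moment of the second summand is $O(n^rp_0\log^mn)=o(1)$, so this law eventually belongs to $\mathsf P_n$. Drop the factor $\sqrt c$. Centering changes $T_n$ and $T_n^*$ by at most $n\E H_{11}=o(1)$.

Since $dp_0^{k+1}\to0$, with probability tending to one no coordinate has more than $k$ nonzero heights. The number of coordinates with exactly $k$ is asymptotically Poisson with mean $\lambda$. Condition on this number being a given positive integer, and let $\hat\jmath$ maximize $\sum_iH_{ij}$.

After division by $\log n$, the height sums of these coordinates are i.i.d.\ with a fixed continuous law on $[k,k+1]$. All other height sums are at most $k-1/k$. The lead of $\hat\jmath$, divided by $\sqrt{\log n}$, therefore tends to infinity in probability. By Hoeffding's inequality, the $e_{ij}$ contribute $O_P(\sqrt{\log n})$ uniformly over coordinates, both to the statistic and to its bootstrap version.

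Consequently, $T_n=N_n+\sum_iH_{i\hat\jmath}+o_P(1)$, where $N_n=n^{-1/2}\sum_ie_{i\hat\jmath}$ is asymptotically standard normal. Up to conditional probability $o_P(1)$, the bootstrap statistic can reach $T_n$ only at coordinate $\hat\jmath$, and only if all $k$ nonzero heights there receive a positive sign. The central limit theorem gives
\[
\hat p=2^{-k}\bar\Phi(N_n)+o_P(1).
\]
By \eqref{eq:pval}, the unconditional rejection probability has limit inferior at least $(1-e^{-\lambda})\min(1,2^k\alpha)$. Now let $\lambda\to\infty$.

(ii) In \eqref{eq:constr}, let $H_i=t$ with probability $\lambda/n$, and $H_i=0$ otherwise. The observations are i.i.d., and the number of nonzero heights is asymptotically Poisson with mean $\lambda$. So \eqref{eq:lower} gives the bound $\underline s_k(\alpha)$.

By Proposition~\ref{prop:sk}(i), there is a $t>0$ with $u=\bar\Phi(q_{t\one_1}(\alpha))>\alpha$. Then $\underline s_k(\alpha)\ge e^{-\lambda}(\alpha+\lambda u)>\alpha$ for small $\lambda$. Next, \eqref{eq:one} applies to $\one_l$ for all $l\ge l_0$, for some $l_0$. Taking $\lambda=k/2$ and $t\to\infty$ gives
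\[
\underline s_k(\alpha)\ge\P\big(l_0\le\mathrm{Poisson}(k/2)\le k\big)\to1\qquad\text{as }k\to\infty.
\]
For the last claim, take $\lambda=k$ and keep only the term $l=k$. Then use $e^{-k}k^k/k!\ge1/(e\sqrt k)$, together with the vectors with equal entries from the proof of Proposition~\ref{prop:sk}(iv).\qed

\subsection{Proof of Theorem~\ref{thm:two}}
For the upper bound, apply Steps 1--3 of the proof of Theorem~\ref{thm:main} to $(\bm X_i,-\bm X_i)$, with $\eps/2$ in place of $\eps$. The Gaussian vector then has the form $(\bm Z,-\bm Z)$. For $\bm z\in\R^d$ and $\bm\xi\in\{-1,1\}^n$, put
\[
f(\bm z,\bm\xi)=\max_{j\le d}\max_{s=\pm1}\Big(sz_j+\sum_i(s\xi_iJ_{ij})^+\Big),\qquad A=\{\bm z:f(\bm z,\one_n)>T^+\}.
\]
Then $U=\P^*(\bm Z\in A)$, and \eqref{eq:key} reads $\hat p\ge\P^*(f(\bm Z,\bm\xi)>T^+)-o_P(1)$.

Work on $\mathcal E_n$. If $\bm z\in A$, there is a set $I(\bm z)$ of exactly $k$ indices such that $f(\bm z,\bm\xi)>T^+$ whenever $\bm\xi=1$ on $I(\bm z)$. Indeed, any $k$-set containing the large entries of a maximizing coordinate will do. Since $f(-\bm z,-\bm\xi)=f(\bm z,\bm\xi)$, the same conclusion holds if $-\bm z\in A$ and $\bm\xi=-1$ on $I(-\bm z)$. Each of these two sign events has probability $2^{-k}\ge\vartheta_k/2$. When both are defined, they are independent or disjoint, so their union has probability at least $\vartheta_k$. Hence
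\[
\P^*(f(\bm z,\bm\xi)>T^+)\ge\frac{\vartheta_k}2\big(\one\{\bm z\in A\}+\one\{-\bm z\in A\}\big).
\]
Integrating over $\bm Z$ gives $\hat p\ge\vartheta_kU-o_P(1)$. As $U$ is asymptotically uniform, the upper bound follows.

The lower bound for $k=0$ was given in Section~\ref{sec:dist}. For $k\ge1$, use two blocks of the form \eqref{eq:constr}, with the same $e_i$ and $Q_i$. Take heights $t\one\{i\le k\}$ in the first block and $-t\one\{k<i\le2k\}$ in the second. After dropping the factor $\sqrt c$, we have $\|\bm S_n\|_\infty=|N_n|+kt+o_P(1)$.

Up to a negligible term, the largest bootstrap coordinate is $N_n^*+kt$ if the first $k$ signs are all positive or the next $k$ are all negative. This event has probability $\vartheta_k$. Otherwise, the largest coordinate is at most $N_n^*+(k-1)t$. The smallest coordinate behaves symmetrically. Therefore
\[
\hat p\le2\vartheta_k\bar\Phi(|N_n|)+2\bar\Phi(t)+o_P(1).
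\]
Since $2\bar\Phi(|N_n|)$ is asymptotically uniform, \eqref{eq:pval} gives the result on letting $t\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:fix}}
Fix a sequence of laws in $\mathsf P_n$, and use the decomposition with the given $\tau$. By assumption, $\delta L^{9/2}\to0$. With $\bm J=\sum_i\bm J_i$, \eqref{eq:trunc} gives
\[
T_n=\max\Big(\sum_i\bm y_i+\bm J\Big)+O(\delta),\qquad T_n^\circ=\max\Big(\sum_i\xi_i\bm y_i+\bm J\Big)+O(\delta).
\]
On the event \eqref{eq:good}, apply Lemma~\ref{lem:sep}(a), conditionally on the data, to the pairs $(\xi_i\bm y_i,\bm0)$ with $\bm x=\bm J$. Together with \eqref{eq:naz}, this gives
\[
\P^*(T_n^\circ\ge T_n)=G\Big(\max\Big(\sum_i\bm y_i+\bm J\Big),\bm J\Big)+o_P(1).
\]
The right-hand side is asymptotically uniform, by Lemma~\ref{lem:sep}(b) applied to the pairs $(\bm y_i,\bm J_i)$. The claim follows from \eqref{eq:pval}.\qed

\end{document}
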